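# The Approximation Threshold of $(\lambda,\mu)$-Concave Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning with rewards in $[0,1]$ whose multilinear extensions are $(\lambda,\mu)$-concave, for fixed $0<\lambda<\mu$. Thắng (NeurIPS 2020) introduced this class and gave an algorithm with approximation ratio $\lambda/\mu$. We determine how far this ratio can be improved. On the $n$-dimensional cube, the best ratio attainable with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ is exactly
$$\max\{\lambda/\mu,\;2^{-\gamma}\},$$
where $\gamma=\mu$ if $\mu\ge1$, and $\gamma$ solves $\gamma+(1-\gamma)\lambda^{1/(1-\gamma)}=\mu$ otherwise. The second term is attained by uniformly random play. Every larger ratio forces linear regret for exponentially many rounds.

When $\lambda/\mu>2^{-\gamma}$, we show that the minimax regret at ratio $\lambda/\mu$ is $\Theta(\min\{T,n\sqrt T\})$ for large $n$ and all horizons up to $e^{\Omega(n)}$. For rational parameters, the threshold persists for polynomial-time learners with full information unless $\mathsf{NP}=\mathsf{RP}$. Finally, when $\lambda\ge1$, exceeding $\lambda/\mu$ takes exponentially many value and gradient queries on every convex body of large dimension.

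## 1 Introduction

Many guarantees in non-concave online learning follow from one inequality that relates the gradient at the current point to the value of a comparator. Such an inequality certifies an approximation ratio for gradient methods. It does not say whether another method could do better under the same assumption. We answer this question for the condition introduced by Thắng [13].

**Definition 1 ([13])** *A differentiable function $F$ on a convex set is $(\lambda,\mu)$-concave if, for all $\boldsymbol x,\boldsymbol y$ in the set,*
$$\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle\ge\lambda F(\boldsymbol y)-\mu F(\boldsymbol x).\tag{1}$$

We fix $0<\lambda<\mu$ throughout. If $\lambda=\mu$, the ratio $\lambda/\mu$ is already $1$. If $\lambda>\mu$, the only non-negative example is $F=0$.

**The online problem.** An adversary fixes multilinear $(\lambda,\mu)$-concave functions $F^1,\dots,F^T:[0,1]^n\to[0,1]$. In round $t$, the learner picks $\boldsymbol x^t$ and sees only $F^t(\boldsymbol x^t)$. Its *$\alpha$-regret* is
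$$\alpha\max_{\boldsymbol x}\sum_{t=1}^TF^t(\boldsymbol x)-\mathbb E\sum_{t=1}^TF^t(\boldsymbol x^t).$$

The main theorem of [13] gives $(\lambda/\mu)$-regret $\widetilde O(n^{3/2}\sqrt T)$. It applies to Lipschitz rewards that become $(\lambda,\mu)$-concave after binary lifting and multilinear extension. Our lower bounds hold in that setting too (Corollary 1).

### 1.1 The Main Result

There is reason to suspect that $\lambda/\mu$ can be improved. Multilinear extensions of non-negative monotone submodular functions are $(1,2)$-concave [9], and for them a modified gradient raises the ratio from $1/2$ to $1-1/e$ [17]. Moreover, (1) holds for all pairs of points, so it limits how fast a function can fall. An optimum therefore cannot be hidden in a narrow spike.

The slope limit is described by an exponent $\gamma=\gamma(\lambda,\mu)$:
$$\gamma=\mu\quad\text{if }\mu\ge1,\qquad\qquad \gamma+(1-\gamma)\lambda^{1/(1-\gamma)}=\mu,\ \ \gamma\in(0,1)\quad\text{if }\mu<1.\tag{2}$$

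**Informal Theorem 1** *The ratio $\rho=\max\{\lambda/\mu,2^{-\gamma}\}$ is attainable in polynomial time with regret $O(n\sqrt T)$. For every fixed $\alpha>\rho$ and large $n$, every learner has worst-case $\alpha$-regret $\Omega(T)$ at all horizons up to $e^{\Omega(n)}$.*

The formal statements are Theorems 1 and 2. They also cover $k$ actions per coordinate, with $k^{-\gamma}$ in place of $2^{-\gamma}$. Thus the ratio of [13] is optimal exactly when it is at least the ratio $2^{-\gamma}$ guaranteed by random play.

| $(\lambda,\mu)$ | $\lambda/\mu$ | threshold on the cube |
|---|---|---|
| $(1,2)$ | $1/2$ | $1/2$ |
| $(\lambda,1)$ | $\lambda$ | $\max\{\lambda,1/2\}$ |
| $(1/3,\,5/9)$ | $3/5$ | $1/\sqrt2$ |

The hard functions depend on the agreement with a hidden vertex. They have a plateau at typical agreement and a peak at full agreement. In general they also need a valley on the far side of the plateau, which makes room for a steep peak. The main work is to build these three parts while preserving (1) exactly, for every pair of points.

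### 1.2 Extensions

#### 1.2.1 The Regret at the Threshold

Lower bounds for linear bandits do not directly give lower bounds on approximate regret. The constant offset that keeps their rewards non-negative gives the learner a surplus linear in $T$. We cancel this surplus with a plateau of height exactly $\lambda/\mu$ (Theorem 3).

**Informal Theorem 2** *If $\lambda/\mu>2^{-\gamma}$, the minimax $(\lambda/\mu)$-regret is $\Theta(\min\{T,n\sqrt T\})$ for large $n$ and horizons up to $e^{\Omega(n)}$.*

#### 1.2.2 Stronger Feedback and Other Domains

The threshold is not caused by bandit noise. In a large range of parameters, it does not depend on the cube either (Theorems 4 and 5).

**Informal Theorem 3** *Exceeding $\rho$ by a constant takes exponentially many exact evaluations at vertices. For rational $\lambda,\mu$, it cannot be done in polynomial time from a circuit for the function unless $\mathsf{NP}=\mathsf{RP}$.*

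**Informal Theorem 4** *Suppose that $\mu>1$ and $\lambda/\mu>1/(2^\mu-1)$, which holds whenever $\lambda\ge1$. On every convex body of large dimension, exceeding $\lambda/\mu$ by a constant for smooth $(\lambda,\mu)$-concave functions takes exponentially many value and gradient queries.*

### 1.3 Related Work

**Generalized concavity.** The closest work is [13]. We know of no earlier lower bound for its function class when $\lambda<\mu$. Related inequalities underlie smooth games [12], expected variational inequalities [16] and linearizable optimization [10]. Our upper bound at ratio $\lambda/\mu$ is the standard smoothness argument of [12], and we include it for completeness. Pedramfar et al. [11] determine the polynomial-time online ratio for tilted convex losses. In their classes a single smooth function is easy to optimize, whereas in ours a single function is already hard.

**Random solutions.** Feige, Mirrokni and Vondrák [6] showed that a random set achieves ratio $1/4$ for non-negative submodular functions. Feldman, Kothari and Vondrák [7] proved related bounds for self-bounding functions. Our bound $2^{-\mu}$ is of this kind. The sharp exponent for $\mu<1$ needs a different argument.

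**Lower-bound techniques.** Hiding an optimum behind a flattened region is the method of [6, 15]. Chen [3] recently used a planted assignment in this way for $k$-submodular functions. The passage to circuits through list decoding is due to Dobzinski and Vondrák [5]. Our regret bound uses an Assouad-type argument, as is usual for linear bandits; see [4] for the rate $n\sqrt T$ in that setting.

### 1.4 Organization

Section 2 fixes notation. Section 3 attains the threshold, and Section 4 constructs the hard functions. Section 5 proves the bandit lower bounds. Section 6 treats stronger feedback and general convex bodies.

## 2 Preliminaries

Fix an integer $k\ge2$, and put
$$p=1/k,\qquad r=\lambda/\mu,\qquad\rho=\max\{r,k^{-\gamma}\}<1.$$
Constants may depend on $\lambda,\mu,k$ and the target ratio, but never on $n$ or $T$.

Let $\mathcal P_n$ be the product of $n$ probability simplices on $[k]$, and identify its vertices with $[k]^n$. For $k=2$ this is the cube. The multilinear extension of $f:[k]^n\to[0,1]$ is $F(\boldsymbol x)=\mathbb E_{\boldsymbol a\sim\boldsymbol x}f(\boldsymbol a)$, where the coordinates of $\boldsymbol a$ are independent.

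Let $\mathcal C_n$ be the set of such extensions that satisfy (1). We also write $f\in\mathcal C_n$ when $F\in\mathcal C_n$. Let $R_\alpha(n,T)$ be the minimax $\alpha$-regret over sequences in $\mathcal C_n$, for randomized bandit learners playing in $\mathcal P_n$.

**Lemma 1** *We have $f\in\mathcal C_n$ if and only if, for all $\boldsymbol a,\boldsymbol b\in[k]^n$,*
$$\sum_{i=1}^n\big[f(b_i,\boldsymbol a_{-i})-f(\boldsymbol a)\big]\ge\lambda f(\boldsymbol b)-\mu f(\boldsymbol a).\tag{3}$$

*Proof* By multilinearity, $\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle=\sum_i[F(y_i,\boldsymbol x_{-i})-F(\boldsymbol x)]$. So (3) is (1) at vertices. Conversely, (1) is the expectation of (3) over independent $\boldsymbol a\sim\boldsymbol x$ and $\boldsymbol b\sim\boldsymbol y$. $\square$

Condition (1) is preserved by non-negative linear combinations and by composition with affine maps into the domain. For a function $g$ on $[0,1]$, it says that the *slack*
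$$S_g(\theta,v)=\mu g(\theta)+g'(\theta)(v-\theta)-\lambda g(v)$$
is non-negative for all $\theta,v\in[0,1]$.

**The exponent.** Let $\mu<1$ and write $\omega=\lambda^{1/(1-\gamma)}\in(0,1)$. As $\gamma$ goes from $0$ to $1$, the expression $\gamma+(1-\gamma)\omega$ goes from $\lambda$ to $1$. Its derivative is $1-\omega+\omega\ln\omega>0$. Hence (2) has a unique solution, and this solution satisfies
$$\lambda\omega^\gamma=\omega,\qquad\mu-\gamma(1-\omega)=\omega.\tag{4}$$

## 3 Attaining the Threshold

**Lemma 2** *If $g:[0,1]\to[0,\infty)$ is continuously differentiable and $S_g\ge0$, then $g(\theta)\ge\theta^\gamma g(1)$ for all $\theta$.*

*Proof* We show that $u(\theta)=g(\theta)/\theta^\gamma$ is non-increasing on $(0,1]$. If $\mu\ge1$, then $S_g(\theta,0)\ge0$ gives $\theta g'(\theta)\le\mu g(\theta)$, which is the claim.

Let $\mu<1$. Substitute $g=\theta^\gamma u$ into $S_g(\theta,\omega\theta)\ge0$ and use (4). This gives
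$$(1-\omega)\,\theta u'(\theta)\le\omega\big(u(\theta)-u(\omega\theta)\big).$$
The number $B=\sup_{0<\theta\le1}\theta u'(\theta)$ is finite, because $\theta u'(\theta)\le\theta^{1-\gamma}g'(\theta)$. Also,
$$u(\theta)-u(\omega\theta)=\int_{\omega\theta}^\theta su'(s)\,\frac{ds}{s}\le B\ln(1/\omega).$$
Therefore $B\le\frac{\omega\ln(1/\omega)}{1-\omega}B$. The factor on the right lies in $(0,1)$, so $B\le0$. $\square$

We use the standard guarantee of Exp3 [1], in the form of [2, Theorem 3.1]. With $k$ arms and rewards in $[0,1]$ that may depend on the past, its expected regret against each fixed arm is at most $\sqrt{2Tk\ln k}$.

**Theorem 1** *For all $n$ and $T$,*
$$R_{k^{-\gamma}}(n,T)\le0,\qquad R_r(n,T)\le\frac n\mu\sqrt{2Tk\ln k}.$$
*Both bounds are attained by polynomial-time learners that play only vertices.*

*Proof* Let $F\in\mathcal C_n$, and let $\boldsymbol y$ be a vertex that maximizes it. Let $\boldsymbol z\in\mathcal P_n$ have $i$-th block uniform on $[k]\setminus\{y_i\}$. Apply Lemma 2 to $g(\theta)=F(\theta\boldsymbol y+(1-\theta)\boldsymbol z)$. The point at $\theta=1/k$ is the uniform distribution. So a uniformly random vertex earns at least $k^{-\gamma}\max F$ in expectation, in every round.

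For the second bound, run an independent copy of Exp3 for each coordinate. Play the resulting vertex $\boldsymbol a^t$, and give every copy the reward $f^t(\boldsymbol a^t)$. Copy $i$ faces the rewards $f^t(\cdot,\boldsymbol a^t_{-i})$. Summing the guarantees and applying (3), we get, for every vertex $\boldsymbol y$,
$$n\sqrt{2Tk\ln k}\ge\mathbb E\sum_{t,i}\big[f^t(y_i,\boldsymbol a^t_{-i})-f^t(\boldsymbol a^t)\big]\ge\lambda\sum_tf^t(\boldsymbol y)-\mu\,\mathbb E\sum_tf^t(\boldsymbol a^t).$$
Divide by $\mu$. $\square$

## 4 Construction of Hard Functions

### 4.1 Profiles

A *profile* is a non-decreasing Lipschitz function $g:[0,1]\to[0,1]$ with $g(1)=1$, such that for almost every $\theta$ we have $S_g(\theta,v)\ge0$ for all $v$. A profile is *strict* if it is smooth and there is $\sigma>0$ with $g'\ge\sigma$ and $S_g\ge\sigma$ everywhere. We write
$$A_\theta(v)=\mu g(\theta)+g'(\theta)(v-\theta),$$
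so the slack condition reads $A_\theta\ge\lambda g$.

**Lemma 3** *If $\ell\ge r$ and $\ell>k^{-\gamma}$, there is a profile $g$ with $g(p)<\ell$.*

*Proof* We distinguish three cases.

**Case 1: $\mu<1$.** The slack of $\theta^\gamma$ equals $\theta^\gamma(\mu-\gamma+\gamma t-\lambda t^\gamma)$, where $t=v/\theta$. The bracket is convex in $t$ and is minimized at $t=\omega$, where it vanishes by (4). Hence $g(\theta)=(\eta+(1-\eta)\theta)^\gamma$ is a profile for every $\eta\in(0,1)$. As $\eta\to0$, we have $g(p)\to k^{-\gamma}<\ell$.

**Case 2: $\lambda\le1\le\mu$.** Take
$$g(\theta)=\max\big\{\theta^\mu,\ r\big(1-(1-\theta)^\mu\big)\big\}.$$
Then $g(p)<\ell$. The second branch is concave, vanishes at $0$, and has slope $\lambda\le1$ there. So $g(v)\le v$, and it suffices to show that $A_\theta(v)\ge\lambda v$.

Where the first branch is active, $\theta^\mu\ge r(1-(1-\theta)^\mu)\ge r\theta$. Hence $A_\theta(v)=\mu\theta^{\mu-1}v\ge\lambda v$.

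Where the second branch is active, $A_\theta(1)=\lambda$ and $A_\theta(0)=\lambda(1-(1-\theta)^{\mu-1})\ge0$. As $A_\theta$ is affine, the inequality follows.

**Case 3: $1<\lambda<\mu$.** Let $h$ be the function of Case 2 for the parameters $(1,\mu)$. Put $s=(\lambda-1)/(\mu-1)$, so that $\mu s+1-s=\lambda$, and take $g=s+(1-s)h$. By Case 2,
$$A_\theta(v)\ge\mu s+(1-s)v\ge\lambda\big(s+(1-s)v\big)\ge\lambda g(v).$$
The middle inequality is checked at $v=0$ and $v=1$. Since $p^\mu\le2^{-\mu}<1/\mu$, we have $h(p)<1/\mu$. Thus $g(p)<s+(1-s)/\mu=r\le\ell$. $\square$

**Lemma 4** *If $g$ is a profile and $g(p)<\ell<1$, there is a strict profile $h$ with $h(p)=\ell$.*

*Proof* Let $U$ have a smooth density with compact support in $(0,1)$. Define
$$g_\eta(\theta)=\mathbb E\,g\big((1-\eta)\theta+\eta U\big).\tag{5}$$
This function is smooth and non-decreasing, and it tends to $g$ uniformly as $\eta\to0$. Its slack is an average of slacks of $g$, so it is non-negative. For small $\eta$, the function $\tilde g=g_\eta/g_\eta(1)$ is therefore a smooth profile with $\tilde g(p)<\ell$.

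The linear function $q(\theta)=1-\eta(1-\theta)$ has slope $\eta$ and slack at least $\mu-\lambda-(\mu+1)\eta$. For small $\eta$, this slack is positive and $q(p)>\ell$. Let $h$ be the convex combination of $\tilde g$ and $q$ with $h(p)=\ell$. $\square$

### 4.2 Discretization

For $\boldsymbol y,\boldsymbol a\in[k]^m$, let $\theta_{\boldsymbol y}(\boldsymbol a)$ be the fraction of coordinates on which they agree. We examine condition (3) for $f=g\circ\theta_{\boldsymbol y}$, assuming that $g'$ is $\Lambda$-Lipschitz.

Fix $\boldsymbol a,\boldsymbol b$, and put $\theta=\theta_{\boldsymbol y}(\boldsymbol a)$ and $v=\theta_{\boldsymbol y}(\boldsymbol b)$. Let $P$ be the fraction of coordinates with $a_i\ne y_i=b_i$. Let $Q$ be the fraction with $a_i=y_i\ne b_i$. Then
$$P-Q=v-\theta,\qquad P+Q\le1,\qquad Q\le1-v.$$

Let $D^+$ and $D^-$ be the average slopes of $g$ on $[\theta,\theta+1/m]$ and $[\theta-1/m,\theta]$. If one of these intervals leaves $[0,1]$, use $g'(\theta)$ instead; the corresponding fraction $P$ or $Q$ is then zero. Condition (3) says that
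$$\mathcal S:=\mu g(\theta)+PD^+-QD^--\lambda g(v)\ge0.$$
Since $|D^\pm-g'(\theta)|\le\Lambda/(2m)$, we have two estimates:
$$\mathcal S\ge S_g(\theta,v)-\Lambda/m,\tag{6}$$
$$\mathcal S\ge\mu g(\theta)+(v-\theta)D^+-\lambda g(v)-(1-v)\Lambda/m.\tag{7}$$
For (7), write $PD^+-QD^-=(v-\theta)D^++Q(D^+-D^-)$. Estimate (6) immediately gives the next lemma.

**Lemma 5** *If $h$ is a strict profile, then $h\circ\theta_{\boldsymbol y}\in\mathcal C_m$ for all sufficiently large $m$ and all $\boldsymbol y$.*

### 4.3 The Plateau

A plateau of height exactly $r$ has zero slack against the peak, so (6) is not enough to handle it. We use (7), whose error term also vanishes at the peak.

**Lemma 6** *Let $r\le\ell<1$ and $\ell>k^{-\gamma}$. There are $\delta>0$ and a Lipschitz function $g:[0,1]\to[0,1]$ such that:*

1. *$g(1)=1$, and $g=\ell$ on $[p-\delta,p+\delta]$;*
2. *$g\circ\theta_{\boldsymbol y}\in\mathcal C_m$ for all sufficiently large $m$ and all $\boldsymbol y$.*

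*Proof* By Lemmas 3 and 4, there is a strict profile $h$ with $h(p)=\ell$. Choose $\sigma,L>0$ with $S_h\ge\sigma$ and $\sigma\le h'\le L$. For small $\delta\le1/8$, define
$$\psi(\theta)=\min\Big\{1,\Big(\frac{|\theta-p|}{\delta}-1\Big)_+\Big\},\qquad g(\theta)=\ell+\beta\int_p^\theta\psi h',\qquad\beta=\frac{1-\ell}{\int_p^1\psi h'}.$$
Property 1 holds by construction, and $g$ is non-decreasing.

Since $\int_p^1h'=1-\ell$, we have $1\le\beta=1+O(\delta)$ and $\|g-h\|_\infty=O(\delta)$. Also $h(0)>0$, because $(\mu-\lambda)h(0)=S_h(0,0)\ge\sigma$. We may therefore fix $\delta$ so small that $g\ge0$, that $2\mu\delta\beta L\le\sigma/4$, and that
$$\mu g(\theta)+\beta h'(\theta')(v-\theta)-\lambda g(v)\ge\sigma/2\tag{8}$$
for all $\theta,\theta',v\in[0,1]$ with $|\theta'-\theta|\le\delta$. The derivative $g'=\beta\psi h'$ is $\Lambda$-Lipschitz for some constant $\Lambda$. Let $m\ge1/\delta$. We show that $\mathcal S\ge0$ when $m$ is large.

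**Case 1: $|\theta-p|\ge2\delta$.** Here $g'(\theta)=\beta h'(\theta)$. By (6) and (8), $\mathcal S\ge\sigma/2-\Lambda/m$.

**Case 2: $|\theta-p|<2\delta$.** Let $\tau\in[0,1]$ be the average of $\psi$ on $[\theta,\theta+1/m]$. By the mean value theorem for integrals, $D^+=\tau\beta h'(\theta')$ for some $\theta'$ in that interval. Then (7) and (8) give
$$\mathcal S\ge\tau\sigma/2+(1-\tau)\big[\mu g(\theta)-\lambda g(v)\big]-(1-v)\Lambda/m.\tag{9}$$

We bound the bracket using two facts. The first is
$$\ell-g(\theta)\le2\delta\beta L\tau.$$
If $\theta\ge p-\delta$, the left side is non-positive. Otherwise $\theta+1/m\le p$, and $\psi$ is non-increasing on $[\theta,p]$. So $\int_\theta^p\psi\le(p-\theta)\tau\le2\delta\tau$, which proves the fact.

The second is
$$1-g(v)\ge\sigma(1-v)/4.$$
This holds because $g$ is non-decreasing and $g'\ge\sigma$ on $[p+2\delta,1]\supseteq[3/4,1]$.

Since $\mu\ell\ge\lambda$, the two facts give
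$$\mu g(\theta)-\lambda g(v)\ge\lambda(1-g(v))-\mu(\ell-g(\theta))\ge\lambda\sigma(1-v)/4-\tau\sigma/4.$$
Substituting into (9),
$$\mathcal S\ge\frac{\tau\sigma}4+(1-\tau)\frac{\lambda\sigma}4(1-v)-(1-v)\frac\Lambda m\ge(1-v)\Big(\frac{\sigma\min\{1,\lambda\}}4-\frac\Lambda m\Big).$$
In both cases $\mathcal S\ge0$ for large $m$, and Lemma 1 gives property 2. $\square$

Let $G_{\boldsymbol y}$ be the multilinear extension of $g\circ\theta_{\boldsymbol y}$, and let $\boldsymbol y$ be uniformly random. By Hoeffding's inequality, every fixed vertex $\boldsymbol a$ and every fixed $\boldsymbol x\in\mathcal P_m$ satisfy
$$\Pr\big[G_{\boldsymbol y}(\boldsymbol a)\ne\ell\big]\le2e^{-2\delta^2m},\qquad\mathbb E\,|G_{\boldsymbol y}(\boldsymbol x)-\ell|\le2e^{-2\delta^2m}.\tag{10}$$
The second bound follows from the first by averaging over $\boldsymbol a\sim\boldsymbol x$.

## 5 Lower Bounds in the Bandit Setting

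**The instance.** Split the coordinates into blocks of sizes $m=\lceil n/2\rceil$ and $d=\lfloor n/2\rfloor$, and write $\boldsymbol x=(\boldsymbol x_1,\boldsymbol x_2)$. Take $G_{\boldsymbol y}$ from Lemma 6, with $\boldsymbol y\in[k]^m$ uniform. Let $H\in\mathcal C_d$ take values in $[0,1/2]$. Let $\xi^1,\dots,\xi^T$ be independent, with density $\phi(s)=2\sin^2(\pi s)$ on $[0,1]$ and hence mean $1/2$. The rewards are
$$F^t(\boldsymbol x)=\tfrac12\xi^tG_{\boldsymbol y}(\boldsymbol x_1)+H(\boldsymbol x_2).\tag{11}$$

For large $n$, every $F^t$ lies in $\mathcal C_n$. The sequence is drawn before play begins, so a bound on the average regret is a bound on $R_\alpha$. For the same reason we may fix the learner's random seed. The best fixed point earns at least $T(1/4+\max H)$ in expectation.

The *ideal process* runs the same learner with $G_{\boldsymbol y}$ replaced by the constant $\ell$.

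**Lemma 7** *The learner's expected total reward under (11) is at most*
$$\frac{\ell T}4+\mathbb E_{\rm ideal}\sum_tH(\boldsymbol x_2^t)+\frac{10T^2}{\ell}e^{-\delta^2n}.$$

*Proof* Let $\xi$ have density $\phi$. We first show that, for $u\in[0,1]$, the laws of $u\xi$ and $\ell\xi$ are within total variation distance $5|u-\ell|/\ell$. This is trivial for $u<\ell/2$. For $u\ge\ell/2$, the derivative in $u$ of the density $\phi(s/u)/u$ has $L^1$ norm at most $(1+\int|\phi'|)/u=5/u\le10/\ell$. Integrating in $u$ gives the claim.

Fix $\boldsymbol y$, and couple the two processes until their observations first differ. The probability that they ever differ is at most
$$\frac5\ell\sum_t\mathbb E_{\rm ideal}|G_{\boldsymbol y}(\boldsymbol x_1^t)-\ell|.$$
The ideal process does not depend on $\boldsymbol y$. By (10), the average of this bound over $\boldsymbol y$ is at most $10Te^{-\delta^2n}/\ell$. Total rewards lie in $[0,T]$, and the lemma follows. $\square$

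For $T\le e^{\delta^2n/4}$, the last term in Lemma 7 is $o(1)$ as $n\to\infty$, uniformly in $T$.

**Theorem 2** *For every $\alpha\in(\rho,1]$ there are $c>0$ and $n_0$ such that $R_\alpha(n,T)\ge cT$ whenever $n\ge n_0$ and $1\le T\le e^{cn}$.*

*Proof* Take $\ell=(\alpha+\rho)/2$ and $H=0$. By Lemma 7, the $\alpha$-regret is at least $(\alpha-\ell)T/4-o(1)$. $\square$

Theorems 1 and 2 show that $\rho$ is the largest ratio attainable with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$. An exponential limit on the horizon is necessary, since Exp3 on all $k^n$ vertices attains ratio $1$ with regret $\sqrt{2Tk^nn\ln k}$.

**Theorem 3** *Suppose that $r>k^{-\gamma}$. There are $c>0$ and $n_0$ such that, whenever $n\ge n_0$ and $1\le T\le e^{cn}$,*
$$c\min\{T,n\sqrt T\}\le R_r(n,T)\le\min\Big\{T,\ \frac n\mu\sqrt{2Tk\ln k}\Big\}.$$

*Proof* The upper bound follows from Theorem 1 and the bound $F^t\le1$.

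For the lower bound, use Lemma 6 with $\ell=r$. Lemma 3 gives a profile whose value at $p$ is below $r$. By Lemma 4, there is then a strict profile $h$ with $h(p)=r-\kappa$ for some $\kappa>0$. Put $L=\max h'$.

Draw $\boldsymbol z\in[k]^d$ uniformly and independently, and let $H_{\boldsymbol z}$ be the multilinear extension of $h\circ\theta_{\boldsymbol z}$. By Lemma 5, $H_{\boldsymbol z}\in\mathcal C_d$ for large $n$. In (11), take
$$H=\varepsilon H_{\boldsymbol z},\qquad\varepsilon=c_0\min\{1,d/\sqrt T\},$$
where $c_0\le1/2$ is a small constant. In Lemma 7, the term $rT/4$ cancels against the benchmark. So the $r$-regret is at least
$$\varepsilon\sum_t\big(r-\mathbb E_{\rm ideal}H_{\boldsymbol z}(\boldsymbol x_2^t)\big)-o(1).\tag{12}$$

In the ideal process the learner observes $\frac r2\xi^t+\varepsilon H_{\boldsymbol z}(\boldsymbol x_2^t)$. Changing one coordinate of $\boldsymbol z$ changes $H_{\boldsymbol z}$ by at most $L/d$ at every point. This amounts to shifting $\xi^t$ by at most $s=2\varepsilon L/(rd)$.

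Extend $\phi$ by zero outside $[0,1]$. Then $\sqrt\phi$ is absolutely continuous and $\int((\sqrt\phi)')^2=\pi^2$. So such a shift has Hellinger affinity at least $1-\pi^2s^2/2$. Conditioning round by round, the laws of the two transcripts have affinity at least $1-T\pi^2s^2/2$. Their total variation distance is therefore at most
$$\pi s\sqrt T\le2\pi Lc_0/r.\tag{13}$$

Fix $t$, draw $\boldsymbol a\sim\boldsymbol x_2^t$, and put $Z_i=\mathbf 1[a_i=z_i]-p$. Let $i\ne j$. Suppose the transcript were generated after replacing $z_i$ by an independent copy. Then $z_i$ would be independent of $(\boldsymbol a,z_j)$, and $Z_iZ_j$ would have mean zero. By (13), in the ideal process itself,
$$\mathbb E[Z_iZ_j]\le4\pi Lc_0/r.$$
For small $c_0$ and large $n$, it follows that
$$\mathbb E\big(\theta_{\boldsymbol z}(\boldsymbol a)-p\big)^2\le\frac1d+\frac{4\pi Lc_0}r\le\Big(\frac\kappa{2L}\Big)^2.$$
Hence
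$$\mathbb E_{\rm ideal}H_{\boldsymbol z}(\boldsymbol x_2^t)\le h(p)+L\,\mathbb E|\theta_{\boldsymbol z}(\boldsymbol a)-p|\le r-\kappa/2.$$
By (12), the regret is at least $\frac{c_0\kappa}2\min\{T,d\sqrt T\}-o(1)$. $\square$

**Lifted rewards.** The algorithm of [13] writes each coordinate in binary, and assumes (1) for the multilinear extension in the digits. We use the encoding $x_i=\sum_{j=1}^M2^{-j}w_{ij}$. It omits the units digit of [13], so that every digit string represents a point of $[0,1]^n$.

**Corollary 1** *Let $k=2$. Consider rewards $[0,1]^n\to[0,1]$ that are $L$-Lipschitz in the sup norm and whose $M$-digit lifts have $(\lambda,\mu)$-concave multilinear extensions.*

1. *For a sufficiently large constant $L$ and every $M$, the lower bounds of Theorems 2 and 3 hold for this class.*
2. *For $T\ge2$ and $M=\lceil\log_2T\rceil$, one can attain $r$-regret $O(n\sqrt T\log T+L)$. One can also attain $2^{-\gamma}$-regret at most $L$.*

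*Proof* The functions (11) have partial derivatives $O(1/n)$, so they are $O(1)$-Lipschitz. Composing a multilinear function with the encoding gives a function that is multilinear in the digits, and which is therefore its own multilinear extension. It satisfies (1) because the encoding is affine. This proves part 1.

For part 2, apply Theorem 1 in dimension $nM$. Restricting the comparator to the grid costs at most $LT2^{-M}\le L$. $\square$

## 6 Lower Bounds with Stronger Feedback

### 6.1 Exact Values and Full Information

**Theorem 4**

1. *Let $r\le\ell<1$ and $\ell>k^{-\gamma}$. There is $\delta>0$ such that the following holds for large $n$. Every randomized algorithm that evaluates $f$ at $N$ vertices and then outputs a vertex has expected value at most $\ell+2(N+1)e^{-2\delta^2n}$ on some $f\in\mathcal C_n$ with maximum $1$.*
2. *Let $k=2$, let $\lambda,\mu$ be rational, and let $\alpha\in(\rho,1]$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm, given a circuit computing some $f\in\mathcal C_n$, outputs a vertex of expected value at least $\alpha\max f$.*

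*Proof* For part 1, take $G_{\boldsymbol y}$ from Lemma 6 with $m=n$. Run the algorithm with every answer equal to $\ell$, and apply (10) to its queries and its output. Except with probability $2(N+1)e^{-2\delta^2n}$, this is also its run on $G_{\boldsymbol y}$, and the output has value $\ell$.

For part 2, we follow the method of [5] and use two known results.

- For each fixed $\delta>0$, there are polynomial-time encodable binary codes of polynomial length that can be list-decoded in polynomial time from a $1/2-\delta$ fraction of errors [8].
- If satisfiability has a one-sided randomized polynomial-time test on formulas with at most one satisfying assignment, then $\mathsf{NP}=\mathsf{RP}$ [14].

Choose a rational $\ell\in(\rho,\alpha)$ and a rational $\delta$ for which Lemma 6 holds. The requirements of that lemma on the table $(g(j/n))_{j=0}^n$ form a feasible linear program with $O(n^3)$ rational constraints. So a rational table can be found in polynomial time.

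Let $\varphi$ be a formula with at most one satisfying assignment. Let $E$ be such a code for its assignments, with sufficiently large length $n$. On input $\boldsymbol a$, our circuit list-decodes $\boldsymbol a$ and its complement. If some candidate $u$ satisfies $\varphi$, it returns $g(\theta_{E(u)}(\boldsymbol a))$. Otherwise it returns $\ell$.

If $\varphi$ is unsatisfiable, the circuit computes the constant $\ell$. If $u$ satisfies $\varphi$, the circuit computes exactly $g\circ\theta_{E(u)}$, because decoding finds $u$ at every point outside the plateau. Both functions lie in $\mathcal C_n$.

In the satisfiable case, an $\alpha$-approximation outputs a vertex of value above $\ell$ with probability at least $\alpha-\ell$. In the unsatisfiable case it never does. Repetition gives the required test. $\square$

Part 2 also applies to learners that receive a circuit for each reward. Present the same circuit in every round, and output a vertex drawn from the play of a random round. A polynomial-time learner whose $\alpha$-regret is $T^{1-\Omega(1)}$ times a polynomial in the input size then gives an approximation ratio above $\rho$.

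### 6.2 Arbitrary Convex Bodies

Mirror descent with gradient feedback attains ratio $r$ on general convex sets [13, Theorem 1]. We show that, in a large range of parameters, no high-dimensional convex body allows more. After translation and scaling, we may assume that the body contains the unit ball.

**Theorem 5** *Suppose that $\mu>1$ and $r>1/(2^\mu-1)$, and let $\alpha>r$. There are $c,L,n_0>0$ with the following property. Let $n\ge n_0$, and let $\mathcal K\subset\mathbb R^n$ be a convex body containing the unit ball. For every randomized algorithm making at most $e^{cn}$ value and gradient queries in $\mathcal K$, there is a smooth, $L$-Lipschitz, $(\lambda,\mu)$-concave $F:\mathcal K\to[0,1]$ on which its output has expected value below $\alpha\max F$.*

The hypothesis holds whenever $1\le\lambda<\mu$, since then $r\ge1/\mu>1/(2^\mu-1)$.

*Proof* Consider the convex function
$$g(\theta)=\max\{r,\ r^2+(1-r^2)\theta^\mu\}.$$
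It equals $r$ on $[0,\theta_0]$, where $\theta_0^\mu=r/(1+r)$. The hypothesis says exactly that $\theta_0>1/2$.

On both branches, $A_\theta(1)\ge\mu r=\lambda g(1)$. On the first branch $A_\theta(0)=\lambda$, and on the second $A_\theta(0)=\mu r^2$. Both are at least $\lambda r=\lambda g(0)$. Since $g$ is convex, $A_\theta\ge\lambda g$, so $g$ is a profile.

Fix a small $\eta>0$. The smoothing $g_\eta$ from (5) is non-decreasing, has non-negative slack, and equals $r$ on $[0,\theta_0-\eta]$.

Draw $\boldsymbol y$ uniformly from $(1-\eta)\mathcal K$, and define the gauge
$$u_{\boldsymbol y}(\boldsymbol x)=\inf\{s>0:\boldsymbol x-\boldsymbol y\in s(\mathcal K-\boldsymbol y)\}.$$
It is convex, vanishes at $\boldsymbol y$, and is at most $1$ on $\mathcal K$. It is $(1/\eta)$-Lipschitz, because $\mathcal K-\boldsymbol y$ contains the ball of radius $\eta$.

Convolve $1-u_{\boldsymbol y}$ with a narrow bump and rescale its range. This gives a smooth, concave, $(1/\eta)$-Lipschitz function $\vartheta_{\boldsymbol y}:\mathcal K\to[0,1]$ within $\eta$ of $1-u_{\boldsymbol y}$. Put $F=g_\eta\circ\vartheta_{\boldsymbol y}$. Its Lipschitz constant does not depend on $n$ or $\mathcal K$. By concavity of $\vartheta_{\boldsymbol y}$ and $g_\eta'\ge0$, for all $\boldsymbol x,\boldsymbol z\in\mathcal K$,
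$$\langle\nabla F(\boldsymbol x),\boldsymbol z-\boldsymbol x\rangle\ge g_\eta'(\vartheta_{\boldsymbol y}(\boldsymbol x))\big(\vartheta_{\boldsymbol y}(\boldsymbol z)-\vartheta_{\boldsymbol y}(\boldsymbol x)\big)\ge\lambda F(\boldsymbol z)-\mu F(\boldsymbol x).$$
Moreover, $F(\boldsymbol y)\ge g(1-2\eta)$.

Let $\theta_1=\theta_0-2\eta$, and fix $\boldsymbol x\in\mathcal K$. The function $F$ is identically $r$ near $\boldsymbol x$ unless $u_{\boldsymbol y}(\boldsymbol x)\le1-\theta_1$. That event implies
$$\boldsymbol y\in\frac{\boldsymbol x-(1-\theta_1)\mathcal K}{\theta_1}.$$
Comparing volumes, its probability is at most
$$\Big(\frac{1-\theta_1}{\theta_1(1-\eta)}\Big)^n.$$

Choose $\eta$ so small that $\alpha g(1-2\eta)>r$ and that the base of this power equals $e^{-2c}$ for some $c>0$. Run the algorithm on the constant function $r$, and take a union bound over its queries and output. Its expected value on $F$, averaged over $\boldsymbol y$, is at most $r+(e^{cn}+1)e^{-2cn}$. For large $n$ this is below $\alpha g(1-2\eta)$, so some $\boldsymbol y$ gives the required function. $\square$

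## 7 Conclusion

On the cube, $(\lambda,\mu)$-concavity supports exactly the ratio $\max\{\lambda/\mu,2^{-\gamma}\}$ within subexponentially many rounds. When the first term is strictly larger, the optimal regret at that ratio has order $\min\{T,n\sqrt T\}$ over the same range of horizons.

These results concern the full function class. A particular auction or submodular problem may admit a better ratio, but proving this requires structure beyond (1). The threshold on general convex bodies remains open for parameters outside the range of Theorem 5.
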